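# The price of anarchy of individual vaccination in a SIR model

Claude

*Autonomous unpublished manuscript*

### Exact worst case under discounting and limited supply

**Abstract.** Voluntary vaccination is generally less efficient than planned vaccination. We determine how large the loss can be in the SIR vaccination game of Laguzet and Turinici, where identical individuals decide when to take a perfect vaccine that costs less than the infection. The discount rate $D\ge0$ is arbitrary, and the supply is either unlimited or follows a bounded positive schedule of infinite total.

Let $S_0$ be the initial susceptible fraction and $R>1$ the initial reproduction number. Every Nash equilibrium costs at most $S_0/H$ times the societal optimum, where $H$ is the least discounted size of a full-capacity campaign that delivers herd immunity. This is the exact supremum over the speed of the epidemic, the initial infection level and the vaccine cost. It equals $R/(R-1)$ if there is no discounting or no supply limit. With a constant capacity that reaches herd immunity in time $T$, it equals $\frac{R}{R-1}\frac{DT}{1-e^{-DT}}$. Thus, for given $R$, discounting and scarcity together make the price of anarchy unbounded, whereas neither does so alone. When both are present, the worst case is approached for fast epidemics and very cheap vaccines, and the loss comes from the timing of the doses rather than their number. We also prove a sharp bound for $R<1$ and a sharp bound that depends only on the cost ratio.

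## 1 Introduction

A person who vaccinates protects others and is not rewarded for it. The resulting conflict between individual and collective interest was described by Fine and Clarkson (1986) and cast as a game by Bauch et al. (2003) and Bauch and Earn (2004). Goodkin-Gold et al. (2020) study how the externality and the corrective subsidy vary with transmissibility for a short, intensive campaign.

During an epidemic, individuals also choose when to vaccinate. Francis (1997) showed that with identical individuals and no recovery this choice is efficient; Chen and Toxvaerd (2014) examine the limits of that result. Francis (2004) studied corrective taxes and subsidies in the SIR model.

Laguzet and Turinici (2015a) formulated the SIR timing problem as a mean field game. They found the equilibrium when there is no discounting or no limit on supply, and gave an example in which it costs about 6% more than the optimum. They left the case with both discounting and limited supply to numerical computation. For a model with a bounded individual vaccination rate, Doncel et al. (2022) proved that the equilibrium campaign is shorter than the optimal one. Liu and Dayanıklı (2026) obtained a one-switch equilibrium in a model that includes social distancing.

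The ratio of equilibrium cost to optimal cost is the *price of anarchy* (Koutsoupias and Papadimitriou 1999). It has been bounded for inoculation games on graphs (Aspnes et al. 2006), and Adiga and Vullikanti (2016) study a game on graphs with several vaccination dates and limited resources. We know of no general bound for the SIR timing game.

A bound also requires information on the planner. Undiscounted optimal vaccination is well understood (Abakuks 1974; Morton and Wickwire 1974; Laguzet and Turinici 2015b); see also Behncke (2000) and, for a minimum-time criterion, Bolzoni et al. (2017). With discounting the planner may wait, and may vaccinate in order to postpone the epidemic.

We compute the worst-case price of anarchy for every discount rate and every supply schedule in the class defined below. This includes the case that Laguzet and Turinici could not solve. Table 1 summarizes the results, in the notation of Sections 1.1 and 2.

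| Regime | Upper bound | Sharpness |
|---|---|---|
| $R>1$, general supply | $S_0/H$ | for each $D$ and each supply |
| $R>1$, $D=0$ or unlimited supply | $\frac{R}{R-1}$ | special case of the first line |
| $R>1$, $D>0$, constant capacity | $\frac{R}{R-1}\frac{DT}{1-e^{-DT}}$ | special case of the first line |
| $R<1$ | $\frac12\big(1+\frac1{\sqrt{1-R}}\big)$ | for $D=0$ and unlimited supply |
| any $R$ | $2r_I/r_V$ | for $D=0$ |

*Table 1. Bounds on the price of anarchy for identical individuals with $0<r_V<r_I$.*

### 1.1 The model

We use the model of Laguzet and Turinici (2015a), allowing the capacity to depend on time. The proportions of susceptible and infected individuals satisfy

$$dS=-\beta SI\,dt-dU,\qquad dI=(\beta S-\gamma)I\,dt,\qquad S(0^-)=S_0,\quad I(0)=I_0, \tag{1}$$

with $\beta,\gamma,S_0,I_0>0$ and $S_0+I_0\le1$. The nondecreasing function $U$ counts the doses given. We write

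$$h=\frac\gamma\beta,\qquad R=\frac{S_0}{h},\qquad \lambda=\beta I,\qquad \Lambda(t)=\int_0^t\lambda,\qquad Z(t)=\int_0^t\lambda S .$$

The supply is either unlimited, written $u_{max}=\infty$, or given by a *schedule*: a bounded, measurable, almost everywhere positive function $u_{max}(t)$ with infinite integral. A policy $U$ is admissible if it keeps $S\ge0$ and, for a schedule, if $dU=u\,dt$ with $0\le u\le u_{max}$.

An infection costs $r_I$ and a dose costs $r_V$. We normalize $r_I=1$ and assume $r=r_V/r_I\in(0,1)$. The societal cost and its optimum are

$$J(U)=\int_{0^-}^\infty e^{-Dt}\,(dZ+r\,dU),\qquad J^*=\inf_U J(U).$$

An individual takes the epidemic as given and chooses the distribution function $\varphi$ of a vaccination date, which may be infinite. The cost is

$$J_{indi}(\varphi)=\int_{0^-}^\infty e^{-Dt-\Lambda}\big[(1-\varphi)\lambda\,dt+r\,d\varphi\big].$$

Under a schedule, and while $S>0$, the individual vaccinates at a rate $\alpha=\varphi'/(1-\varphi)\le u_{max}/S$. Otherwise $\varphi$ is unrestricted. We denote by $\Pi_t$ the strategy of vaccinating at date $t\in[0,\infty]$.

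A policy $U$ arises when everybody uses the strategy $1-\varphi=Se^{\Lambda}/S_0$, and then $J(U)=S_0J_{indi}(\varphi)$. The policy is an *equilibrium* if this strategy minimizes $J_{indi}$. The price of anarchy of an equilibrium $U^e$ is

$$\mathcal P=J(U^e)/J^*.$$

### 1.2 Questions regarding the price of anarchy

When $D=0$ and $u_{max}=\infty$ there is an elementary bound. Nobody pays more than $r$ in equilibrium. Under any policy, more than $S_0-h$ individuals end up vaccinated or infected, and each pays at least $r$. Hence $\mathcal P\le R/(R-1)$.

Both halves of this argument fail in general. With limited supply, an individual cannot secure the cost $r$. With discounting, the optimal cost can be an arbitrarily small fraction of $r(S_0-h)$. We ask whether a bound survives, what its best value is, and whether the loss is always a matter of too few doses.

Our upper bounds hold for every equilibrium, and our lower bounds construct one. No general existence or uniqueness result for equilibria is needed or claimed.

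## 2 Illustration of the theoretical results: the case $R>1$

### 2.1 The exact worst case

A campaign that starts at time $t$ and runs at full capacity has given the $S_0-h$ doses needed for herd immunity at the time $T(t)$ defined by $\int_t^{T(t)}u_{max}=S_0-h$. Set

$$H(t)=\int_t^{T(t)}e^{-D(\tau-t)}u_{max}(\tau)\,d\tau,\qquad H=\inf_{t\ge0}H(t). \tag{2}$$

For unlimited supply set $H=S_0-h$. Theorem 2 (Appendix E) states that, for fixed $S_0<1$, $R>1$, $D$ and supply,

$$\sup\mathcal P=\frac{S_0}{H},$$

where the supremum runs over $\beta$, $I_0$, $r$ and the equilibria.

If $D=0$ or $u_{max}=\infty$, the value is $R/(R-1)$, the inverse of the herd immunity threshold. It tends to $1$ as $\gamma\to0$, in agreement with Francis (1997). For $D>0$ and a constant capacity, with $T=(S_0-h)/u_{max}$,

$$\sup\mathcal P=\frac{R}{R-1}\cdot\frac{DT}{1-e^{-DT}} .$$

Impatience and scarcity therefore enter only through the product $DT$, and the value is unbounded in $DT$.

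### 2.2 Late vaccination

When $D>0$ and the supply is limited, the worst case does not come from low coverage. In the equilibria that approach it, we compare with a policy that uses exactly the same number of doses and starts an arbitrarily short time earlier. This shift alone divides the cost by nearly $S_0/H$. In these examples the epidemic is fast and $r$ is very small.

The upper bound rests on two facts. First, follow any policy until it first vaccinates faster than the equilibrium, and then pay for vaccinating everybody who is still susceptible. The equilibrium costs no more than this (Proposition 1). Second, every optimal policy consists of one full-capacity window, whatever the schedule, and it never stops while the remaining cost is below $r(S-h)$ (Theorem 1).

## 3 Illustration of the theoretical results: other regimes

For $R<1$, Theorem 3 gives $\mathcal P\le\frac12(1+(1-R)^{-1/2})$. The worst case thus diverges on both sides of the epidemic threshold, with exponent $1$ above and $1/2$ below. For a given vaccine it remains finite, since Theorem 4 gives $\mathcal P\le2r_I/r_V$ for every $R$. Both bounds hold for all $D$ and all supplies of Section 1.1.

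Individuals may also overestimate the cost of the vaccine, to different degrees. Suppose that finitely many groups act on perceived costs in $[r,\hat r]$, with $\hat r<1$, while society is charged the true cost $r$. Then the bounds in terms of $R$ and $H$ grow by at most the factor $\hat r/r$, and the bound $2/r$ is unchanged (Corollary 1).

## 4 An application to the 2009–10 Influenza A (H1N1) epidemic in France

Laguzet and Turinici (2015a) use $\beta/\gamma=1.35$, $S_0=0.84$, $I_0=2\cdot10^{-6}$ and $D=0$ for this epidemic. Then $R=1.134$, and Theorem 2 gives $\mathcal P<8.5$ for every supply and every $r\in(0,1)$.

The bound is close to the true value if the vaccine is freely available from the start. In that case an equilibrium either has no vaccination and costs more than $S_0-h$, or it costs at least $rS_0$. The planner can give $S_0-h+\delta$ doses at once. Inequality (5) below, with the best $\delta$, yields

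$$J^*\le r(S_0-h)+2\sqrt{rI_0h}.$$

Hence $\mathcal P\ge6.7$ for $r=1\%$ and $\mathcal P\ge7.6$ for $r=5\%$. These figures describe a counterfactual, since the actual campaign began after the epidemic had started.

## 5 Discussion and conclusions

Above the epidemic threshold, the worst-case inefficiency of voluntary vaccination is the ratio of the susceptible population to the discounted size of a herd immunity campaign. The formula shows that a comparison of coverage alone can miss an arbitrarily large loss.

The results have limitations. They assume homogeneous mixing, a perfect vaccine and perfect foresight. The value $S_0/H$ is a supremum, and a particular epidemic may be far from it. In particular, we do not determine the worst case when $r$ and a constant capacity are both prescribed. We then only know that it is at most $\min\{S_0/H,\,2/r\}$.

## Appendix A. On the SIR model with vaccination

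Along any admissible policy,

$$Se^{\Lambda}=S_0-\int_{0^-}^te^{\Lambda}dU,\qquad S=S_0-U-Z,\qquad \Lambda'=\beta(I_0+Z)-\gamma\Lambda . \tag{3}$$

We also have $dZ\ge dI$, $\Lambda\le1/h$ and $I,Z\le I_0e^{\beta S_0t}$. Since $I$ is integrable, $S$ falls below $h$ in finite time. The function $I$ increases strictly while $S>h$, and then decreases strictly and exponentially to $0$.

Let $\zeta(S,I)$ be the cost of the *free* epidemic, that is, of $U=0$, started at $(S,I)$. By the exponential decay, $\zeta$ is smooth for $I>0$, across $S=0$, and up to $I=0$ when $S<h$. It satisfies

$$D\zeta=\beta SI\,(1-\zeta_S+\zeta_I)-\gamma I\zeta_I . \tag{4}$$

Bounding the decay rate of $I$ from below by $\gamma-\beta S$ gives

$$\zeta(S,I)\le I\,G(S)\quad\text{for }S<h,\qquad G(S):=\frac{S}{h-S}. \tag{5}$$

If $D=0$, then $\zeta=S-S_\infty>S-h$. Differentiating $e^{-Dt}\zeta$ along a policy of bounded rate gives

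$$J(U)=\zeta(S_0,I_0)+\int_0^\infty e^{-Dt}(r-\zeta_S)\,u\,dt. \tag{6}$$

**Lemma 1.** *Let $J^*_c$ be the optimal cost for the constant capacity $c$. As $c\to\infty$, $J_c^*$ decreases to the optimal cost for unlimited supply.*

*Proof.* Let $U$ be admissible for unlimited supply. Stopping $U$ at a large time changes its cost arbitrarily little, because $\zeta\to0$ along its trajectory. So assume that $U$ is eventually constant.

Put $U_c(t)=c\int_{t-1/c}^tU$, with $U=0$ at negative times, and interrupt this policy if $S$ reaches $0$. Its rate is at most $c$. It only delays or omits doses, so their discounted cost does not increase.

The pair $(Z,I)$ solves $Z'=\beta(S_0-U_c-Z)_+I$ and $I'=Z'-\gamma I$, where $U_c$ denotes the uninterrupted function. As $U_c\to U$ in $L^1_{loc}$, this pair converges locally uniformly. By continuity of $\zeta$, the infection cost converges. ∎

## Appendix B. Two properties of the discounted number of infected

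For $D=0$, the first inequality below corresponds to the known threshold $r_V=2r_I$ of the planner's problem (Laguzet and Turinici 2015b). We need it with discounting.

**Lemma 2.** *For every $D\ge0$ and $I>0$, we have $\zeta_S\le2$, and $S\mapsto\zeta(S,I)/G(S)$ is nonincreasing on $(0,h)$.*

*Proof.* Both properties pass to the limit $D\downarrow0$, so let $D>0$. Along the free epidemic, $Z=S_0(1-e^{-\Lambda})$ and $\zeta(S_0,I_0)=D\int_0^\infty e^{-Dt}Z\,dt$.

By (3), $\eta=\partial\Lambda/\partial S_0$ solves $\eta'=\beta Z/S_0+(\beta S-\gamma)\eta$. Hence $\eta(t)=I(t)\int_0^t\beta Z/(S_0I)$. Since $\partial Z/\partial S_0=Z/S_0+S\eta$, exchanging the nonnegative integrals gives

$$\zeta_S(S_0,I_0)=D\int_0^\infty e^{-Dt}\,\frac{Z(t)}{S_0}\Big(1+\frac{\zeta(S(t),I(t))}{I(t)}\Big)dt. \tag{7}$$

If $S_0<h$, the bracket is at most $h/(h-S_0)$ by (5). Thus $\zeta_S/\zeta\le G'/G$, which is the second property.

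For the first, let $M(\sigma)=(\sigma-S_\infty)/\ln(\sigma/S_\infty)$. The conservation law $I+S-S_\infty=h\ln(S/S_\infty)$ shows that $M(S_0)<h$. Together with $\zeta\le S-S_\infty$, it bounds the bracket by $(1-M(S)/h)^{-1}$.

The ratio $M(\sigma)/\sqrt{\sigma S_\infty}$ equals $\sinh x/x$ with $x=\frac12\ln(\sigma/S_\infty)$, so it increases with $\sigma$. Hence $M(S)/h\le\sqrt{S/S_0}$. Finally,

$$\frac Z{S_0}\Big(1+\frac\zeta I\Big)\le\frac{1-S/S_0}{1-\sqrt{S/S_0}}\le2,$$

and (7) gives $\zeta_S\le2$. ∎

## Appendix C. Relation between an equilibrium and any other policy

Consider a schedule and an admissible policy $U^0$, and put $\alpha^0=u^0/S^0$. While $S^0>0$, the cost to go per susceptible individual is

$$v(t)=\frac{1}{S^0(t)}\int_t^\infty e^{-D(\tau-t)}(dZ^0+r\,dU^0).$$

It is continuous and satisfies $v'=Dv-\lambda^0(1-v)+\alpha^0(v-r)$. Let an individual use another rate $\alpha$, and let $\pi(t)$ be the probability that this individual is still susceptible. Differentiating $e^{-Dt}\pi v$ gives

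$$J_{indi}(\alpha)-J_{indi}(\alpha^0)=\int e^{-Dt}\pi\,(\alpha-\alpha^0)(r-v)\,dt. \tag{8}$$

This holds if $\alpha=\alpha^0$ after some time at which $S^0>0$. It holds for every $\alpha$ if $S^0$ stays positive and $e^{-Dt}v\to0$. In particular, an equilibrium uses the full capacity almost everywhere on $\{v>r\}$.

Write $X_U(s)=\int_0^se^{-Dt}(dZ+r\,dU)$.

**Proposition 1.** *Let $U^e$ be an equilibrium. Let $U$ be an admissible policy of bounded rate, with trajectory $(S,I)$.*

*a/ If $dU\le dU^e$ on $[0,\infty)$, then $J(U^e)\le J(U)$.*

*b/ For a schedule, let $s=\sup\{t: u\le u^e\text{ a.e. on }[0,t]\}$ and assume $s<\infty$. For unlimited supply, let $U=0$ and let $s$ be any finite time. Then*

$$J(U^e)\le X_U(s)+e^{-Ds}\min\{rS(s),\ \zeta(S(s),I(s))\}. \tag{9}$$

*Proof.* Put $s=\infty$ in case a/. Consider a fictitious cohort that receives the doses $U$ but is exposed to the equilibrium epidemic:

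$$\tilde S=e^{-\Lambda^e}\Big(S_0-\int_0^te^{\Lambda^e}dU\Big),\qquad \tilde Z=\int_0^t\lambda^e\tilde S=S_0-U-\tilde S .$$

On $[0,s)$ we have $dU\le dU^e$. Hence $\tilde S\ge S^e$ and $\tilde Z\ge Z^e$ there.

We claim that $\tilde Z\le Z$ on $[0,s)$. Let $\delta(t)=\max_{[0,t]}(\Lambda^e-\Lambda)\ge0$. By (3), $\int_0^te^\Lambda dU\le S_0$, so

$$\tilde S\ge e^{-\delta}S-(e^\delta-1)S_0 .$$

Therefore $Z^e-Z\le\tilde Z-Z=S-\tilde S\le C\delta$ for a constant $C$. The last equation in (3) gives

$$(\Lambda^e-\Lambda)(t)=\beta\int_0^te^{-\gamma(t-\tau)}(Z^e-Z)\,d\tau\le\beta C\int_0^t\delta .$$

By Gronwall's lemma $\delta=0$, and the claim follows.

An individual may use the rate $u/\tilde S$ on $[0,s)$, since $u/\tilde S\le u_{max}/S^e$ while $S^e>0$. Multiplied by $S_0$, the cost incurred before $s$ is $\int_0^se^{-Dt}(d\tilde Z+r\,dU)$.

**Case a/** Since $\tilde Z\le Z$, integration by parts bounds this cost by $J(U)$. The equilibrium strategy costs no more.

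**Case b/** Applying a/ to $U$ stopped at time $s$ gives the bound with $\zeta$.

For the other bound, we show that an individual who is susceptible at $s$ can continue at a cost of at most $r$. This is clear if the supply is unlimited or if $S^e(s)=0$. Otherwise we must have $v(s)\le r$. Indeed, $v(s)>r$ would give $u^e=u_{max}\ge u$ almost everywhere just after $s$, contrary to the definition of $s$. Therefore

$$J(U^e)\le\int_0^se^{-Dt}(d\tilde Z+r\,dU)+re^{-Ds}\tilde S(s).$$

Now $\tilde S(s)=S(s)+(Z-\tilde Z)(s)$, and

$$\int_0^se^{-Dt}d(Z-\tilde Z)\ge e^{-Ds}(Z-\tilde Z)(s)\ge0.$$

As $r<1$, we obtain (9). ∎

## Appendix D. The optimal societal strategy

**Theorem 1.** *Let $u_{max}$ be a schedule, $D\ge0$ and $r\in(0,1)$. An optimal policy exists, and every optimal policy has the form $u=u_{max}\mathbf 1_{[a,b]}$ with $0\le a\le b<\infty$. One can take $a=0$ if $D=0$ or $R\le1$. If $a<b$, then*

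$$\zeta(S(b),I(b))\ge r\,(S(b)-h). \tag{10}$$

*Proof.* **Step 1: necessary conditions.** Existence follows from weak-* compactness of the rates, locally uniform convergence of the trajectories, and lower semicontinuity of the nonnegative cost.

Fix an optimal policy. For large $t_f$ we have $S(t_f)<h$, and $\zeta_S<r$ on the rectangle $[0,S(t_f)]\times[0,I(t_f)]$. No continuation leaves this rectangle. By (6), $u=0$ after $t_f$. Increase $t_f$ so that it lies strictly after the last dose.

The policy then solves the problem on $[0,t_f]$ with terminal cost $e^{-Dt_f}\zeta$ and terminal constraint $S(t_f)\ge0$. By (3), this constraint is equivalent to $S\ge0$ throughout.

Apply Pontryagin's maximum principle (Vinter 2000, Chapter 6) to the control $u/u_{max}\in[0,1]$. In normal form it gives current-value costates $p,q$ with

$$p'=Dp-\lambda k,\qquad q'=(\gamma+D)q-\beta Sk,\qquad k:=1-p+q, \tag{11}$$

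such that $u=u_{max}$ a.e. on $\{p>r\}$ and $u=0$ a.e. on $\{p<r\}$. There are two cases.

- *$S$ stays positive.* Put $t_0=\infty$. The constraint is inactive, so the normal form holds. By (4), $(p,q)=\nabla\zeta(S,I)$ after the last dose. As $t\to\infty$, $p\to0$ and $q$ has a finite nonnegative limit.
- *$S$ reaches $0$ at a time $t_0<t_f$.* Since $\zeta_I(0,I)=0$, we have $q=0$ on $[t_0,t_f]$. An abnormal multiplier would give $p<0$ on this interval, hence $u=0$ just before $t_0$, which is impossible. So the normal form holds. We have $p\le r$ after $t_0$, and $p\ge r$ at times increasing to $t_0$. Hence $p(t_0)=r$ and $p'(t_0)\le0$.

From now on we work on $[0,t_0)$. Define

$$g=\beta S-\gamma,\qquad y=p',\qquad n=\gamma(1-p)-Dq,$$

$$Q=I\big(\beta Sk-(\gamma+D)q\big)=I(gk+n),\qquad N=Dgk-\gamma y .$$

From (11) we get $k'=(D+\lambda-g)k-D-\gamma(1-p)$, and then

$$Q'=DQ-D\lambda Sp-\lambda uk,\qquad y'=(D+\lambda)y+\lambda n,\qquad n'=Dn+N, \tag{12}$$

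$$N'=(D+\lambda)N-Dk(\beta u+g\lambda)-Dg\big[gk+\gamma(1-p)+D\big]-\gamma\lambda(\gamma+D)(1-p). \tag{13}$$

**Step 2: $k,p,q>0$ and $Q\ge0$.** In both cases, $k>0$ near $t_0$. Moreover $Q\to0$ at $t_0$, and the limits of $p$ and $q$ are nonnegative.

Suppose that $k$ has a last zero $t_k$. Integrating (11) and (12) backwards gives $p,q>0$ and $Q\ge0$ on $[t_k,t_0)$. Then $\beta Sk\ge(\gamma+D)q>0$ at $t_k$, a contradiction. So $k>0$ everywhere, and the other signs follow by the same integration.

If $D=0$, then $y=-\lambda k<0$ and $p$ is strictly decreasing. In Steps 3 to 5 we assume $D>0$.

**Step 3: after the peak.** Let $\bar t$ be the first time at which $S\le h$. For $t>\bar t$ we have $n=Q/I-gk>0$. By (12), $e^{-Dt-\Lambda}y$ increases strictly on $[\bar t,t_0)$, and its limit is at most $0$. Hence $y<0$ on $[\bar t,t_0)$.

Since $q>0$, the inequality $n\ge0$ implies $p<1$. In particular $p(\bar t)<1$.

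**Step 4: $N\ge0$ at every time before $\bar t$ at which $p\le1$.** Suppose that this fails at some time. By (13), $N'\le(D+\lambda)N$ as long as $p\le1$ and $t\le\bar t$. So $N$ stays negative during that period, and this forces $y>0$.

Since $y(\bar t)<0$, there is a time $t_1<\bar t$ with $p(t_1)=1$, $y(t_1)>0$ and $N(t_1)<0$. Let $t_2\in(t_1,\bar t)$ be the next time at which $p=1$. Then $y(t_2)\le0$.

Introduce

$$Lw=w''-\lambda w'+\gamma\lambda w,\qquad w=e^{-Dt}(p-1),\qquad \chi=1-e^{\Lambda-\Lambda(\bar t)} .$$

Equations (11) and (12) give $Lw=-D^2e^{-Dt}$. Since $Se^\Lambda$ is nonincreasing, $e^{\Lambda-\Lambda(\bar t)}\ge h/S$ before $\bar t$. This gives

$$L\chi=\lambda\big(\gamma-\beta Se^{\Lambda-\Lambda(\bar t)}\big)\le0,\qquad 0<\chi\le g/\gamma .$$

On $[t_1,t_2]$ we have $w\ge0$, so

$$\big(e^{-\Lambda}(w'\chi-w\chi')\big)'=e^{-\Lambda}(\chi Lw-wL\chi)\ge-D^2e^{-Dt-\Lambda}\chi .$$

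Integrating from $t_1$ to $t_2$ yields

$$y(t_1)\,\big(e^{-Dt-\Lambda}\chi\big)(t_1)\le D^2\int_{t_1}^{t_2}e^{-Dt-\Lambda}\chi\,dt .$$

The logarithmic derivative of $e^{-\Lambda}\chi$ is $-\lambda/\chi\le-\gamma\lambda/g$. Before $\bar t$, $\lambda$ increases and $g$ decreases. Hence, at time $t_1$,

$$y\le\frac{D^2}{D+\gamma\lambda/g}.$$

But $\lambda k=D-y$ at $t_1$, so $\lambda N=D^2g-y(Dg+\gamma\lambda)\ge0$ there. This contradicts $N(t_1)<0$.

**Step 5: $p$ is unimodal.** Suppose that $y=0$ and $n\ge0$ at some time. By Step 3, this time precedes $\bar t$. Near any time before $\bar t$ at which $n\ge0$ we have $p<1$, and so $n'\ge Dn$ by Step 4. Thus $n\ge0$ up to $\bar t$. Then (12) gives $y(\bar t)\ge0$, a contradiction.

Consequently $p''=\lambda n<0$ at every critical point of $p$, and there is at most one such point.

**Step 6: conclusion.** For every $D\ge0$, the set $\{p>r\}$ is now a bounded interval, possibly empty, and $\{p=r\}$ has at most two points. This gives the form of $u$. If $D=0$ or $R\le1$, then $p$ is decreasing and we can take $a=0$.

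Inequality (10) is clear if $S(b)\le h$. If $D=0$, it follows from $\zeta>S-h$. In the remaining case, at time $b$ we have $(p,q)=\nabla\zeta$, $p=r$ and $p'\le0$. So $\lambda k\ge Dr$, and (4) reads

$$D\zeta=(S-h)\lambda k+\gamma I(1-r)\ge Dr(S-h).\qquad∎$$

## Appendix E. The price of anarchy: the case $R>1$

**Theorem 2.** *Let $R>1$ and $D\ge0$. Let the supply be unlimited or a schedule, and let $H$ be as in Section 2.1, with $S_0/H=\infty$ if $H=0$.*

*a/ For all $I_0$ and $r\in(0,1)$, every equilibrium satisfies $\mathcal P\le S_0/H$.*

*b/ Fix $S_0<1$, $R$, $D$ and the supply. The supremum of $\mathcal P$ over $\beta$ (with $\gamma=\beta S_0/R$), $I_0$, $r$ and the equilibria equals $S_0/H$.*

*c/ In b/, assume that $D>0$ and that the supply is a schedule. For every $K<S_0/H$ and every sufficiently small $\varepsilon>0$, there are $\beta,I_0,r$ and an equilibrium $U^e$ consisting of one full-capacity window with the following property. The full-capacity policy $\hat U$ that starts $\varepsilon$ earlier and uses the same number of doses satisfies $J(U^e)>KJ(\hat U)$.*

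*Proof.* **Case a/** We may assume $H>0$. Consider first a schedule, and let $U$ be optimal, with window $[a,b]$. We claim that for every $s\in[a,b)$,

$$X_U(s)+re^{-Ds}S(s)\le\frac{S_0}{H}\,J^* . \tag{14}$$

Each individual who left the susceptible class before $s$ cost at least $re^{-Ds}$. Therefore

$$Y:=X_U(s)-re^{-Ds}(S_0-S(s))\ge0,$$

and the left side of (14) equals $Y+re^{-Ds}S_0$.

Let $V=\int_s^bu_{max}$, so that $S(b)=S(s)-V-(Z(b)-Z(s))$. By (10),

$$\begin{aligned}J^*-Y&\ge r\int_s^be^{-Dt}u_{max}\,dt+re^{-Db}\Big[S_0-S(s)+Z(b)-Z(s)+(S(b)-h)_+\Big]\\&\ge r\int_s^be^{-Dt}u_{max}\,dt+re^{-Db}(S_0-h-V)_+\\&\ge re^{-Ds}H(s).\end{aligned}$$

The last inequality is immediate if $T(s)\le b$. Otherwise it holds because the last $S_0-h-V$ doses counted in $H(s)$ are given after $b$. Since $H\le S_0$, (14) follows.

Now take the time $s$ of Proposition 1. If $s=\infty$, then $J(U^e)\le J^*$. Otherwise $s\in[a,b)$, and (9) and (14) give the result.

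For unlimited supply, consider the optimal policy for a constant capacity $c$, and let $H_c$ be the corresponding value of (2). If its window is empty, then $J(U^e)\le\zeta(S_0,I_0)=J_c^*$. Otherwise this policy agrees with the free epidemic before $a$. Applying (9) and (14) with $s=a$ gives $J(U^e)\le(S_0/H_c)J_c^*$. Let $c\to\infty$, and use Lemma 1 and $H_c\to S_0-h$.

**Case b/ when $D=0$ or $u_{max}=\infty$.** Choose $r=\zeta(S_0,I_0)/S_0$. Against the free epidemic, $\Pi_\infty$ costs $r$, and for finite $t$

$$J_{indi}(\Pi_t)-r=\int_0^te^{-D\tau-\Lambda}\big[(1-r)\lambda-rD\big]d\tau . \tag{15}$$

Suppose $D=0$. Then (15) is nonnegative, so $U=0$ is an equilibrium, of cost $rS_0$. Also $r>1-1/R$. Fix $\delta\in(0,h)$, and let the planner give $S_0-h+\delta$ doses as fast as possible. This takes a fixed time. By (5) and the bounds following (3), the infection cost of this policy tends to $0$ with $I_0$. Hence

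$$J^*\le r(S_0-h+\delta)+o(1)\qquad(I_0\to0). \tag{16}$$

Letting $I_0\to0$ and then $\delta\to0$ gives the supremum $S_0/(S_0-h)$.

Suppose $D>0$ and $u_{max}=\infty$. Take $I_0=\delta^2$ with $\delta$ small. As $\beta\to\infty$ with $h$ fixed, $r$ tends to its undiscounted value, which lies in $(1-1/R,1)$. For large $\beta$, the integrand in (15) is therefore positive at $0$. As $\lambda$ is unimodal, it changes sign once. Its total integral is $\zeta(S_0,I_0)/S_0-r=0$.

So (15) is nonnegative, and $U=0$ is again an equilibrium of cost $rS_0$. By (5), $J^*\le r(S_0-h+\delta)+h\delta$. Let $\delta\to0$.

**Cases b/ and c/ when $D>0$ and the supply is a schedule.** Fix $t_*\ge0$, $\varepsilon>0$ and $\delta\in(0,h)$. Put $a=t_*+\varepsilon$ and $C(t)=\int_a^tu_{max}$. Define $T_1<T_2<T_3$ by

$$C(T_1)=S_0-h,\qquad C(T_2)=S_0-h+\delta,\qquad T_3=T_2+2/D .$$

Take $I_0=e^{-\beta(S_0T_3+1)}$ and let $\beta\to\infty$ with $h$ fixed. Below, $c$ denotes positive constants independent of $\beta$.

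For every admissible policy, $Z\le e^{-\beta}$ on $[0,T_3]$. Hence, uniformly on this interval,

$$I(t)=(1+o(1))\,I_0\exp\Big(\beta\int_0^t(S_0-h-U)\,d\tau\Big). \tag{17}$$

*Step 1: choice of the window and of $r$.* For $\theta\in(a,T_2]$, consider the policy $u_{max}\mathbf 1_{[a,\theta]}$. It is admissible for large $\beta$ and keeps $S>0$. Define the continuous functions

$$r(\theta)=\frac{\zeta(S(\theta),I(\theta))}{S(\theta)}\in(0,1),\qquad \Phi(\theta)=\int_a^\theta e^{-Dt}S\,\big[(1-r(\theta))\lambda-r(\theta)D\big]dt .$$

Fix $\theta_0\in(a,T_1)$. If vaccination stops at $\theta_0$, then (17) and $dZ\ge dI$ give

$$r(\theta_0)\ge e^{-DT_1}\big(I(T_1)-I(\theta_0)\big)\ge e^{c\beta}I(\theta_0).$$

Since $\lambda\le\beta I(\theta_0)$ on $[a,\theta_0]$, we get $\Phi(\theta_0)<0$.

If vaccination stops at $T_2$, then (5) and (17) give $r(T_2)\le I(T_2)/\delta\le e^{-c\beta}I(T_1)$. On the other hand,

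$$\int_a^{T_2}e^{-Dt}S\lambda\,dt\ge e^{-DT_1}\big(I(T_1)-I(a)\big)\ge c\,I(T_1).$$

Hence $\Phi(T_2)>0$.

Choose $\theta\in(\theta_0,T_2)$ with $\Phi(\theta)=0$, and set $r=r(\theta)$. Let $U^e$ be the corresponding policy and $(S,I)$ its trajectory.

*Step 2: $U^e$ is an equilibrium.* With $v$ as in Appendix C, put $E=e^{-Dt}S\,(v-r)$. Then

$$E'=-e^{-Dt}S\,\psi,\qquad \psi:=(1-r)\lambda-rD .$$

By construction, $E(a)=E(\theta)=E(\infty)=0$. So $\psi$ vanishes in $(a,\theta)$ and in $(\theta,\infty)$. Since $\lambda$ is strictly unimodal, $\psi$ has exactly these two zeros, and its signs are $-,+,-$.

It follows that $v>r$ on $(a,\theta)$ and $v<r$ outside $[a,\theta]$. By (8), $U^e$ is an equilibrium. We also obtain $\psi(\theta)>0$, and therefore $\lambda(\theta)>rD$.

Because $E(a)=0$, the cost incurred after time $a$ is $re^{-Da}S(a)$. Thus

$$J(U^e)\ge(1-o(1))\,re^{-Da}S_0 . \tag{18}$$

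Let $I_{max}=\max_{[a,\theta]}I$. By (17), $I_{max}\ge I(\theta_0)\ge e^{c\beta}I(a)$. The cost after time $a$ is at least $e^{-DT_2}(I_{max}-I(a))$. Hence $I_{max}=O(r)$.

*Step 3: coverage.* We claim that, for large $\beta$,

$$\beta\,(S_0-h-C(\theta))\le D/2 . \tag{19}$$

Otherwise, (17) would give $\lambda(t)\ge(1-o(1))\lambda(\theta)e^{D(t-\theta)/2}$ on $[\theta,\theta+2/D]$. On that interval $S(t)/S(\theta)=1-o(1)$, so

$$r\ge(1-o(1))\,\lambda(\theta)\,\frac{2(1-e^{-1})}{D}.$$

Since $2(1-e^{-1})>1$, this contradicts $\lambda(\theta)>rD$.

*Step 4: the same doses, given earlier.* Let $\hat U$ give $C(\theta)$ doses at full capacity from time $t_*$. This is admissible for large $\beta$. We have $\hat U\ge U^e$ and $\int_0^a(\hat U-U^e)\ge c$.

By (17), its infected fraction $\hat I$ satisfies $\hat I\le e^{-c\beta}I_{max}$ on $[0,\theta]$. After $\theta$, it grows at a rate of at most $D/2$, by (19). The infection cost of $\hat U$ is therefore $O(\beta e^{-c\beta}I_{max})=o(r)$.

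Its doses cost at most $re^{-Dt_*}(H(t_*)+\delta)$. Together with (18), this gives

$$\liminf_{\beta\to\infty}\frac{J(U^e)}{J(\hat U)}\ge\frac{e^{-D\varepsilon}S_0}{H(t_*)+\delta}.$$

Choosing $H(t_*)$ close to $H$, and $\varepsilon$ and $\delta$ small, proves b/ and c/. ∎

## Appendix F. The price of anarchy: other regimes

**Theorem 3.** *Let $R<1$ and $\rho=\sqrt{1-R}$. For every $D\ge0$, every supply and every $r\in(0,1)$, every equilibrium satisfies*

$$\mathcal P\le\frac{1+\rho}{2\rho}.$$

*For $D=0$ and unlimited supply, this is the supremum over $I_0$, $r$ and the equilibria.*

*Proof.* By Theorem 1, the optimal window for a constant capacity $c$ is $[0,b_c]$, with $b_c\le S_0/c$. Let $c\to\infty$ and use Lemma 1. For every supply, we obtain

$$J^*\ge\min_{0\le\xi\le1}\big[rS_0(1-\xi)+\zeta(\xi S_0,I_0)\big].$$

Lemma 2 then gives

$$J^*\ge\min\{rS_0,\zeta(S_0,I_0)\}\cdot\min_{0\le\xi\le1}\Big[1-\xi+\frac{\xi(1-R)}{1-\xi R}\Big]. \tag{20}$$

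The last minimum is attained at $\xi=1/(1+\rho)$ and equals $2\rho/(1+\rho)$. This value decreases as $R$ increases.

For unlimited supply, combine (20) with (9) at $s=0$. For a schedule, apply Proposition 1 to an optimal policy. If $s=\infty$, then $\mathcal P=1$. Otherwise apply (20) to the continuation from $(S(s),I(s))$, whose reproduction number is at most $R$, and compare with (9).

For sharpness, let $D=0$, $u_{max}=\infty$ and $r=\zeta(S_0,I_0)/S_0$. By (15), $U=0$ is an equilibrium of cost $rS_0$. As $I_0\to0$, linearization of (1) gives $\zeta(x,I_0)/I_0\to G(x)$ for $x<h$. Consider the policy that reduces $S_0$ to $S_0/(1+\rho)$ at time $0$. Its cost divided by $rS_0$ tends to $2\rho/(1+\rho)$. ∎

**Theorem 4.** *For every $R$, every $D\ge0$, every supply and every $r\in(0,1)$, every equilibrium satisfies $\mathcal P\le2/r$. For $D=0$, any supply and any fixed $r$, this is the supremum over the parameters of the epidemic and the equilibria.*

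*Proof.* Proposition 1 a/ with $U=0$ gives $J(U^e)\le\zeta(S_0,I_0)$. For any policy of bounded rate, (6) and Lemma 2 give

$$\zeta(S_0,I_0)\le J(U)+(2-r)\int_0^\infty e^{-Dt}u\,dt\le\frac2r\,J(U).$$

Lemma 1 extends this inequality to unlimited supply.

For sharpness, let $D=0$ and $R>1$. As $I_0\to0$, $\zeta(S_0,I_0)$ tends to the positive root $z$ of $z=S_0(1-e^{-z/h})$. Moreover $z/(S_0-h)\to2$ as $R\downarrow1$.

For $R$ close to $1$ and $I_0$ small, we therefore have $\zeta(S_0,I_0)<rS_0$. By (15), $U=0$ is then an equilibrium. The estimate (16) applies, so $\liminf_{I_0\to0}\mathcal P\ge z/(r(S_0-h))$. Let $R\downarrow1$. ∎

**Corollary 1.** *Divide the susceptible population into finitely many groups, all subject to the same individual constraint. Suppose that group $j$ minimizes $J_{indi}$ with a perceived cost $r_j\in[r,1)$, and let $\hat r=\max_jr_j$. Evaluate the aggregate policy $U^e$ of an equilibrium at the true cost $r$. Then the upper bounds of Theorems 2 and 3 hold after multiplication by $\hat r/r$, and the upper bound of Theorem 4 holds unchanged.*

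*Proof.* The minimal individual cost increases with the price of the vaccine. So $J(U^e)$ is at most $S_0$ times the minimal individual cost at price $\hat r$.

Under a schedule, let $v_j$ and $\hat v$ be the minimal costs to go at prices $r_j$ and $\hat r$. An individual takes at most one dose, so $v_j\ge\hat v-(\hat r-r_j)$. While $S^e>0$, these are also the costs to go of the groups' strategies. Wherever $\hat v>\hat r$ we thus have $v_j>r_j$ for every group. By (8), applied to each group, the full capacity is used there.

The proof of Proposition 1 therefore applies, for either kind of supply, with the doses on the right-hand sides priced at $\hat r$. This multiplies those sides by at most $\hat r/r$, and it leaves the inequality $J(U^e)\le\zeta(S_0,I_0)$ unchanged. The upper bounds in Theorems 2 to 4 use the equilibrium only through Proposition 1. ∎

## References

Abakuks A (1974) Optimal immunisation policies for epidemics. *Adv Appl Probab* 6:494–511.

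Adiga A, Vullikanti A (2016) Temporal vaccination games under resource constraints. *Proc AAAI Conference on Artificial Intelligence*.

Aspnes J, Chang K, Yampolskiy A (2006) Inoculation strategies for victims of viruses and the sum-of-squares partition problem. *J Comput Syst Sci* 72:1077–1093.

Bauch CT, Earn DJD (2004) Vaccination and the theory of games. *Proc Natl Acad Sci USA* 101:13391–13394.

Bauch CT, Galvani AP, Earn DJD (2003) Group interest versus self-interest in smallpox vaccination policy. *Proc Natl Acad Sci USA* 100:10564–10567.

Behncke H (2000) Optimal control of deterministic epidemics. *Optim Control Appl Methods* 21:269–285.

Bolzoni L, Bonacini E, Soresina C, Groppi M (2017) Time-optimal control strategies in SIR epidemic models. *Math Biosci* 292:86–96.

Chen F, Toxvaerd F (2014) The economics of vaccination. *J Theor Biol* 363:105–117.

Doncel J, Gast N, Gaujal B (2022) A mean field game analysis of SIR dynamics with vaccination. *Probab Eng Inf Sci* 36:482–499.

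Fine PEM, Clarkson JA (1986) Individual versus public priorities in the determination of optimal vaccination policies. *Am J Epidemiol* 124:1012–1020.

Francis PJ (1997) Dynamic epidemiology and the market for vaccinations. *J Public Econ* 63:383–406.

Francis PJ (2004) Optimal tax/subsidy combinations for the flu season. *J Econ Dyn Control* 28:2037–2054.

Goodkin-Gold M, Kremer M, Snyder CM, Williams HL (2020) Optimal vaccine subsidies for endemic and epidemic diseases. NBER Working Paper 28085.

Koutsoupias E, Papadimitriou C (1999) Worst-case equilibria. *Proc STACS*, 404–413.

Laguzet L, Turinici G (2015a) Individual vaccination as Nash equilibrium in an SIR model with application to the 2009–2010 Influenza A (H1N1) epidemic in France. *Bull Math Biol* 77:1955–1984. arXiv:2410.03567.

Laguzet L, Turinici G (2015b) Global optimal vaccination in the SIR model: properties of the value function and application to cost-effectiveness analysis. *Math Biosci* 263:180–197.

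Liu H, Dayanıklı G (2026) Modeling epidemic spread with strategic vaccination and socialization: a mean field game analysis. arXiv:2604.22946.

Morton R, Wickwire KH (1974) On the optimal control of a deterministic epidemic. *Adv Appl Probab* 6:622–635.

Vinter R (2000) *Optimal Control*. Birkhäuser, Boston.
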